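# The Price of Heterogeneity in Federated Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) fits one model to the data of many clients in few communication rounds. Bao, Crawshaw, Luo and Liu (2022) showed that $K$ heterogeneous clients can recover a low-rank matrix to the statistical precision of their pooled data in a number of rounds polynomial in $K$. We determine how far this can be reduced for Gaussian trace regression. Let the target be a $d\times d$ matrix of fixed rank $r$, let each client hold about $d\log K$ samples, and let the heterogeneity be $H\le 1/\log K$. In high dimension, the optimal number of rounds is
$$r\log_2\Big(2+\frac{\log K}{\log(1/H)}\Big)+O(r\log 2r).$$
The lower bound holds for every protocol whose messages have at most $d^{3-\beta}$ bits, for fixed $\beta>0$. The matching algorithm sends $\tilde O(r^2d^2)$ bits per message. Thus identically distributed clients need a number of rounds independent of $K$, while even a vanishing amount of heterogeneity forces $(r-o(1))\log_2\log K$ rounds.

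## 1 Introduction

In FL, clients keep their samples and exchange short messages with a server. Synchronization is expensive, so the number of rounds is a basic measure of cost. We study this cost for statistical recovery. Client $k\in[K]$ holds $n$ independent samples $(y,X)\in\mathbb R\times\mathbb R^{d\times d}$ from a distribution $\mathcal P_k$, and the target is
$$W^*=\arg\min_W\ \frac1{2K}\sum_{k=1}^K\mathbb E_{\mathcal P_k}\big(y-\langle X,W\rangle\big)^2. \tag{1}$$
If $W^*$ has rank at most $r$, the $N=nK$ pooled samples determine it to precision $\sqrt{rd/N}$.

This is the low-rank case of the federated recovery problem of Bao et al. (2022). Their algorithm MC-FedDA reaches the pooled precision, up to logarithms, with $T$ local steps and $\tilde O(\sqrt{TK})$ rounds. With their choice of $T$, the bound is $\tilde O(\sqrt{N/d})$, which grows at least like $\sqrt K$. The lower bound they compare with concerns one algorithm, FedAvg.

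Known round lower bounds do not settle the problem. They restrict how clients may compute, and their hard instances ignore low rank. Lower bounds for arbitrary protocols in distributed estimation mostly count bits. We give matching bounds on rounds in terms of
$$\Phi(K,H)=\log_2\Big(2+\frac{\log K}{\log(2+1/H)}\Big),\qquad \Phi(K,0)=1.$$
Table 1 compares the results, and Appendix A discusses earlier work.

**Table 1.** Rounds needed to reach the pooled precision. The last row is for the regime of Corollary 3.1, with $H\le1/\log K$.

| Algorithm | Reference | Structure | Clients | Rounds |
|---|---|---|---|---|
| EDSL | Wang et al. (2017) | sparse | identical | $O(\log K)$ |
| MC-FedDA | Bao et al. (2022) | low rank | heterogeneous | $\tilde O(\sqrt{N/d})$ |
| D-FedGN | Theorem 3.1 | low rank | identical | $O(r\log 2r)$ |
| D-FedGN | Theorem 3.1 | low rank | heterogeneous | $r\Phi+O(r\log 2r)$ |
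| Any protocol | Corollary 3.1 | low rank | heterogeneous | $\ge r\Phi-O(r\log 2r)$ |

Our contributions are as follows.

1. We construct an example on which no protocol converges with order better than $2^{1/r}$ per round. Clients may reuse their data and compute without limit, and the downlink is free.
2. We give *Debiased Federated Gauss–Newton* (D-FedGN), which uses similarity between clients to replace many Newton rounds by one. It needs no initial estimate and no lower bound on the singular values of $W^*$.
3. For fixed rank and $H\le 1/\log K$, the two bounds agree up to an additive constant. This gives an unbounded separation between identical and heterogeneous clients at the same sample size and bandwidth.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm nuc}$ for the nuclear norm. The operator norm of a matrix or multilinear form is $\|\cdot\|_{\rm op}$. The rank-$j$ truncated SVD of $W$ is $[W]_j$. The letters $c,C$ denote positive absolute constants that may change between lines, while subscripted constants are fixed.

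## 2 Lower Bound for Federated Statistical Recovery

**Assumption 1.** Under $\mathcal P_k$, the pair $(y,X)$ is centered Gaussian with unknown covariance $\Gamma_k$, where $\frac12I\preceq\Gamma_k\preceq2I$. Different clients hold independent samples.

**Assumption 2.** The minimizer in (1) has rank at most $r\le d$, and $\|W^*\|\le1$.

**Assumption 3.** For every $k$, $\|\Gamma_k-\bar\Gamma\|_{\rm op}\le H$, where $\bar\Gamma=K^{-1}\sum_k\Gamma_k$.

Assumption 3 bounds the difference between local and global population gradients by $\sqrt2H$ on the unit ball. This is the form of bounded heterogeneity used by Bao et al. (2022).

**Definition 1.** An *$(R,B)$-protocol* has $R$ rounds. In each round, all clients simultaneously send $B$ bits each. A message is any measurable function of the sender's data, all messages of earlier rounds, and random coins. The output $\widehat W$ is a function of the messages and coins.

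### 2.1 The Hard Example

The example has $L=R+1$ levels. Each level of $W^*$ is determined by correlations with the level before it, and each client holds only one correlation. Let $m=\lfloor d/(2L)\rfloor$ and $K\ge4L^2$. Choose $\theta>0$ so that $\rho:=8L^2\theta\le\min\{1/4,H/2\}$.

**Magnitudes.** Write $R=q_1+\dots+q_r$ with nonnegative integers differing by at most one, and set
$$\alpha=1+\sum_{i=1}^r(2^{q_i}-1)\le 2r\,2^{R/r}. \tag{2}$$
Cut $[R]$ into consecutive segments of these lengths, discard empty ones, and append $L$ to the last segment. Define a block diagonal matrix $\Omega\in\mathbb R^{L\times L}$, with the convention $\Omega_{00}=1$. On the segment starting at $\ell$, put
$$\Omega_{\ell+i,\ell+i'}=\theta\,\Omega_{\ell-1,\ell-1}\,\theta^{2^i-1}\theta^{2^{i'}-1},\qquad i,i'\ge0 .$$
Every block has rank one. If the last segment starts at $\ell_0$, then
$$0\le\Omega_{ii'}\le\theta\,\Omega_{\ell-1,\ell-1}\ \text{ for }\ell=\max(i,i'),\qquad \Omega_{L\ell_0}=\theta\,\Omega_{RR}=\theta^\alpha. \tag{3}$$

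**Directions.** A *slot* is a pair $\iota\in[L]\times\{1,2\}$, and its level $|\iota|$ is its first entry. Give each slot its own block of $m$ coordinates of $\mathbb R^d$. Draw independent uniform unit vectors $a_\iota,b_\iota$ supported on that block. Let $u$ collect all these vectors.

A *cell* $e=(\iota,\kappa)$ is a pair of slots, and its level is $\max(|\iota|,|\kappa|)$. Put
$$E_e=a_\iota b_\kappa^\top,\qquad w_e=\Omega_{|\iota||\kappa|},\qquad W^*=\sum_ew_eE_e .$$
For a cell of level $\ell\ge2$, fix a parent $\mathrm{pa}(e)=(\iota',\kappa')$ with $|\iota'|=|\kappa'|=\ell-1$, $\iota'\ne\iota$ and $\kappa'\neq\kappa$. Cells of level one have parent $\emptyset$. We identify $E_e$ with $(0,E_e)$ in the space of pairs $(y,X)$, and set $E_\emptyset=(-1,0)$ and $w_\emptyset=1$.

**Clients.** In order of decreasing level, define
$$t_e=\Big(w_e-\sum_{f:\,\mathrm{pa}(f)=e}t_fw_f\Big)\Big/w_{\mathrm{pa}(e)}. \tag{4}$$
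Divide the clients as evenly as possible among the $4L^2$ cells. Cell $e$ receives a fraction $\pi_e\ge1/(8L^2)$ of them, and its clients have covariance
$$\Gamma_k=I-\rho_e\big(E_e\otimes E_{\mathrm{pa}(e)}+E_{\mathrm{pa}(e)}\otimes E_e\big),\qquad \rho_e=t_e/\pi_e. \tag{5}$$

### 2.2 Main Results for Arbitrary Protocols

The following theorem is proved in Appendix B.2.

**Theorem 2.1.** *There is an absolute constant $c_1>0$ with the following property. Suppose that $H>0$, $n\ge d$, $R\ge1$,*
$$K\ge4(R+1)^2\qquad\text{and}\qquad R^4K^R(d^2+B)\le c_1d^3. \tag{6}$$
*Let $\theta=c_1R^{-5/2}\min\{H,\sqrt{d/n}\}$ and let $\alpha$ be as in (2). For every $(R,B)$-protocol, there is an instance satisfying Assumptions 1–3 on which*
$$\mathbb P\big(\|\widehat W-W^*\|>\theta^\alpha/2\big)\ge0.9 .$$

**Remark 2.1.** For $r=1$ we have $\alpha=2^R$, while $\alpha=R+1$ as long as $R\le r$. Each new singular value restarts the doubling. The bandwidth exponent $3$ is the largest possible when $n=\tilde O(d)$, because $\tilde O(d^3)$ bits then suffice to upload the data.

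**Remark 2.2.** For $n\ge Crd$ and $K\le d$, with high probability every client in the example satisfies the restricted strong convexity and smoothness conditions of Bao et al. (2022). The tolerances obey $r(\tau+\nu)\le C\sqrt{rd/n}$, by Lemma B.1 and (10) below. The lower bound therefore holds within their framework.

## 3 Fast Federated Low-Rank Recovery

Put $\epsilon=C_0\sqrt{rd/N}$ and $\eta=\min\{1/2,\max(H,K^{-1/2})\}$. Each client uses $\lceil n/2\rceil$ *main* samples to define its empirical loss. The average of these losses is $\mathcal L$, and its Hessian is $\mathcal H$. The remaining samples are cut into *folds* of size $rd$.

Each uploaded number is clipped to $[-N^3,N^3]$ and rounded to a multiple of $N^{-3}$.

### 3.1 Debiased Federated Gauss–Newton

**Queries.** For a matrix with compact SVD $USV^\top$, let $T(\cdot)$ denote its tangent space $\{UA^\top+A'V^\top\}$. A *query* at a matrix $W$ of rank at most $r$ takes one round. Each client returns its gradient at $W$ and its Hessian compressed to $T(W)$, which is $O(r^2d^2)$ numbers. The server averages these to obtain $\tilde G$ and $\tilde{\mathcal H}$, and computes the error certificate
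$$\mathrm{cert}(W)=6\big(\sqrt r\,\|\tilde G\|_{\rm op}+2\epsilon\big).$$

**The Newton candidate.** The server keeps a queried matrix $W$ and an error bound $\delta$. Let $j$ be the number of singular values of $W$ exceeding $2\delta$, and let $s$ be the smallest of them. Write $\bar W=[W]_j=USV^\top$, let $P$ project onto $T(\bar W)$, and let $\mathcal A$ be the compression of $\tilde{\mathcal H}$ to $T(\bar W)$. Define
$$z_0=-\mathcal A^{-1}P\big(\tilde G+\tilde{\mathcal H}(\bar W-W)\big).$$
For $z,z'\in T(\bar W)$, put
$$z\star z'=(I-UU^\top)z\,VS^{-1}U^\top z',\qquad \mathrm{Ret}(z)=\bar W+z+z\star z.$$
Then $\|z\star z'\|\le\|z\|\|z'\|/s$. Moreover, $\mathrm{Ret}(z)=\big(U+(I-UU^\top)zVS^{-1}\big)(SV^\top+U^\top z)$ has rank at most $j$. The Newton candidate is $\mathrm{Ret}(z_0)$. If $j=0$, we take $s=\infty$ and the candidate is $0$.

**The debiased candidate.** The Newton step ignores the quadratic term $z\star z$. Including that term leads to a power series in the design covariance, and a client can estimate each term of its own series without bias.

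Let $Q=\lceil\log_2K\rceil$. Client $k$ takes $Q$ unused folds, with empirical second moments $\hat\Sigma_1,\dots,\hat\Sigma_Q$ of $X$. It sets $\hat z_{a,a}=z_0$ and computes, for $0\le a<b\le Q$,
$$\hat z_{a,b}=-\sum_{i=a+1}^{b}\mathcal A^{-1}P\hat\Sigma_i\big(\hat z_{a,i-1}\star\hat z_{i,b}\big). \tag{7}$$
It sends $\hat z^k=\sum_{q=0}^Q\hat z_{0,q}$. The debiased candidate is $\mathrm{Ret}(\hat z)$, where $\hat z$ is the average of these messages.

**Algorithm 1** (D-FedGN)

1. Set $W=0$ and $\delta=1$. Query $W$.
2. While $\delta>1200\epsilon$:
   - (a) Form the Newton candidate.
   - (b) If $s\le\delta/\eta$ and enough unused folds remain, spend one round to form the debiased candidate.
   - (c) In one round, query the candidates of norm at most $2$. If the smallest certificate is at most $\delta/2$, replace $(W,\delta)$ by that candidate and its certificate.
   - (d) Otherwise, start at $Z_0=W$ and take nine projected gradient steps of size $1/2$ on $\{Z:\|Z-W\|_{\rm nuc}\le\sqrt{2r}\,\delta\}$. Replace $(W,\delta)$ by $([Z_9]_r,\delta/2)$ and query $W$.
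3. Return $\widehat W=W$.

### 3.2 Main Results for D-FedGN

The next two statements are proved in Appendices B.3 and B.4.

**Theorem 3.1.** *There are absolute constants $C_0,C_1$ such that the following holds. Suppose that Assumptions 1–3 hold, $K\ge2$, and*
$$C_1r^2\log(2r)\,d\log K\le n\le dK.$$
*Then the messages of Algorithm 1 have at most $C_1r^2d^2\log N$ bits. With probability at least $0.9$, it stops within $r\Phi(K,H)+C_1r\log(2r)$ rounds and returns $\widehat W$ with $\|\widehat W-W^*\|\le1200\epsilon$.*

Let $R^*$ be the least $R$ for which some $(R,B)$-protocol has error at most $1200\epsilon$ with probability at least $0.9$ on every instance satisfying Assumptions 1–3.

**Corollary 3.1.** *Fix $r$ and $\beta\in(0,1)$, and let $K$ be large enough in terms of $r$. Suppose that*
$$C_1r^2\log(2r)\,d\log K\le n\le d\log^2K,\qquad C_1r^2d^2\log N\le B\le d^{3-\beta},\qquad d^\beta\ge K^{2r\log_2\log K}.$$
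*If $0\le H\le1/\log K$, then*
$$|R^*-r\Phi(K,H)|\le Cr\log(2r).$$
*If $H>1/\log K$, then $R^*=r\log_2\log K+O(r\log\log\log K)$.*

**Remark 3.1.** In this regime, $R^*$ stays bounded as $K\to\infty$ exactly when $H\le K^{-\Omega(1)}$. The relevant quantity is the heterogeneity of the populations. The much larger sampling differences between the clients' empirical Hessians do not enter $\Phi$.

## 4 Conclusion

For federated low-rank regression, the polynomial round bound of Bao et al. (2022) can be lowered to $r\Phi(K,H)+O(r\log2r)$, and Corollary 3.1 shows that this is optimal in high dimension. Two cases remain open. Our lower bound requires $d$ to be slightly superpolynomial in $K$. It also uses clients with different local regression matrices, as (1) permits, so it does not cover the submodel in which only the design distributions differ.

## Appendix A. Related Work

**Federated Learning.** Yuan et al. (2021) introduced federated dual averaging, which Bao et al. (2022) extended to statistical recovery. Arjevani and Shamir (2015) and Woodworth et al. (2020) obtain multi-round lower bounds by dividing a chain of couplings between clients, under restrictions on the iterates. Our example borrows this idea and that of pointer chasing (Nisan and Wigderson, 1993). Here the chain must fit inside a rank-$r$ matrix, and sampling noise hides the couplings from arbitrary algorithms.

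**Distributed Statistical Recovery.** Wang et al. (2017) and Jordan et al. (2019) use logarithmically many rounds for identically distributed clients. Vaswani (2023) obtains linear convergence in a column-wise low-rank model. Braverman et al. (2016) bound total communication for sparse estimation, and Dudeja and Hsu (2024) do so for tensor problems resembling a single correlation in (5).

Our proof uses three known tools. These are the Fisher information of messages (Barnes et al., 2020), its conversion to mutual information by a log-Sobolev inequality (Aras et al., 2019), and the curvature of high-temperature Gibbs measures on spheres (Gheissari and Jagannath, 2019).

**Second-Order Methods and Debiasing.** Local quadratic convergence of Gauss–Newton for low-rank regression is known, as is the resulting doubly logarithmic iteration count (Luo et al., 2020; Wu et al., 2026). Step (d) follows the projected gradient analysis of Agarwal et al. (2012), with shrinking balls as in Bao et al. (2022). Estimating Taylor terms on independent folds is a known form of bias reduction (Koltchinskii and Li, 2023). Our upper bound combines these ideas to obtain the optimal dependence on $H$.

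## Appendix B. Proof of Main Results

### B.1 Concentration Inequalities

**Lemma B.1.** *Let $(\xi_i,\xi_i')$, $i\le M$, be independent centered jointly Gaussian pairs of matrices with at most $p$ rows and columns. Suppose each matrix has covariance of operator norm at most $4$. For $t\ge qp$, with probability at least $1-\exp(-t)$,*
$$\Big|\sum_{i\le M}\big(\langle\xi_i,A\rangle\langle\xi_i',A'\rangle-\mathbb E\langle\xi_i,A\rangle\langle\xi_i',A'\rangle\big)\Big|\le C(\sqrt{Mt}+t)$$
*for all $A,A'$ of unit norm and rank at most $q$.*

*Proof.* These matrices have $1/8$-nets of size $\exp(Cqp)$ (Candès and Plan, 2011, Lemma 3.1). A difference of two rank-$q$ matrices is a sum of two rank-$q$ matrices, each of no larger norm. Hence the supremum is at most twice the maximum over the nets. Apply Bernstein's inequality and a union bound. ∎

The next lemma is the Bakry–Émery criterion together with Herbst's argument (Bakry et al., 2014, Chapters 4–5). It applies because the curvature is at least $(m-2)-m/4\ge m/2$.

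**Lemma B.2.** *Let $m\ge8$, and let $\mu$ have density proportional to $\exp(\phi)$ on a product of unit spheres of $\mathbb R^m$. Suppose $\phi$ is smooth, with second derivative at most $m/4$ along unit-speed geodesics. Then*
$$\mathrm{Ent}_\mu f\le\frac1m\mathbb E_\mu\frac{\|\nabla f\|^2}{f}\quad(f>0),\qquad \mathrm{Var}_\mu f\le\frac2m\mathbb E_\mu\|\nabla f\|^2 .$$
*Every $\ell$-Lipschitz $f$ also satisfies*
$$\mathbb E_\mu\exp\big(m(f-\mathbb E_\mu f)^2/(8\ell^2)\big)\le\sqrt2. \tag{8}$$

We also use the variational inequality
$$\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu\exp f. \tag{9}$$
Finally, cutting the SVD of a matrix $\Delta$ into consecutive pieces $\Delta^{(i)}$ of rank at most $2r$ gives
$$\sum_i\|\Delta^{(i)}\|\le\|\Delta\|+\|\Delta\|_{\rm nuc}/\sqrt{2r}. \tag{10}$$

### B.2 Proof of Theorem 2.1

We use the random example of Section 2.1. By conditioning on the coins, we may take the protocol to be deterministic. Let $\Pi_j$ be the messages of the first $j$ rounds, and let $u_{\le j},u_{>j}$ be the hidden vectors at the indicated levels. Define
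$$I_j=I(u_{>j};\Pi_j\mid u_{\le j}),\qquad I_0=0.$$
The main step is the following lemma, proved in Appendix C.

**Lemma B.3** (One-Round Induction Relation). *There is an absolute constant $c_0\le1/4$ such that, if $n\ge m\ge8$ and $0\le\rho_e\le\rho\le c_0\sqrt{m/n}$ for all $e$, then*
$$I_j\le K\big(I_{j-1}+1+RB/m^2\big),\qquad 1\le j\le R.$$

*Proof of Theorem 2.1.* For small $c_1$, condition (6) gives $m\ge d/(8R)\ge1/(8c_1)$. The choice of $\theta$ gives $\rho\le\min\{H/2,c_0\sqrt{m/n}\}$.

We first check the assumptions. Suppose $0\le t_f\le\theta$ for all children $f$ of $e$. By (3), the sum in (4) lies between $0$ and $4L^2\theta^2w_e\le w_e$, so $0\le t_e\le\theta$. By induction this holds for every cell. Hence $0\le\rho_e\le\rho$, which gives Assumptions 1 and 3.

The population gradient at $W^*$ is the matrix part of $\bar\Gamma(E_\emptyset+W^*)$. Since the $E_e$ are orthonormal, it equals
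$$\sum_e\Big(w_e-t_ew_{\mathrm{pa}(e)}-\sum_{f:\,\mathrm{pa}(f)=e}t_fw_f\Big)E_e=0 .$$
Thus $W^*$ solves (1). Also $\operatorname{rank}W^*\le\operatorname{rank}\Omega\le r$ and $\|W^*\|\le2L\theta\le1$, so Assumption 2 holds.

Lemma B.3 and (6) now give
$$I_R\le2K^R(1+RB/m^2)\le1024c_1m .$$
Choose slots $\iota,\kappa$ of levels $L$ and $\ell_0$, and let $P_\iota$ project onto the block of $\iota$. By (3), $P_\iota W^*b_\kappa=\theta^\alpha a_\iota$. The vector $\hat a=\theta^{-\alpha}P_\iota\widehat Wb_\kappa$ is a function of $(\Pi_R,u_{\le R})$. An error of at most $\theta^\alpha/2$ implies the event $\mathcal S=\{\|\hat a-a_\iota\|\le1/2\}$.

If $a_\iota$ were independent of $(\Pi_R,u_{\le R})$, the spherical cap bound would give $\mathcal S$ probability at most $\exp(-3m/8)$. The true joint law has divergence at most $I_R$ from that product law. Applying (9) to $(3m/8)\mathbf 1_{\mathcal S}$ yields
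$$\mathbb P(\mathcal S)\le\frac{I_R+\log2}{3m/8}\le0.1$$
for small $c_1$. Some value of $u$ therefore gives the required instance. ∎

### B.3 Proof of Theorem 3.1

Let $\Sigma_k$ be the covariance of $X$ at client $k$, and let $\Sigma=K^{-1}\sum_k\Sigma_k$. We have $\mathbb E\nabla\mathcal L(W^*)=0$ and $\mathbb E\mathcal H=\Sigma$. For large $C_0$, Lemma B.1 shows that with probability at least $0.98$,
$$\|\nabla\mathcal L(W^*)\|_{\rm op}\le\epsilon/\sqrt r,\qquad |\langle A,(\mathcal H-\Sigma)A'\rangle|\le\epsilon\|A\|\|A'\| \tag{11}$$
for all $A,A'$ of rank at most $2r$. By Markov's inequality, with probability at least $0.99$ the average of $y^2+\|X\|^2$ over each client's main samples is at most $400Kd^2$.

We work on these events and take $C_1$ large, so that $\epsilon\le1/20$. No Hessian entry is then clipped, and neither is any gradient at a point $Z$ with $\|Z\|\le4\sqrt r$. Rounding changes the compressed Hessian by at most $\epsilon$ in operator norm. The received gradient at such a point is
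$$\tilde G=\mathcal H(Z-W^*)+\Xi,\qquad\|\Xi\|_{\rm op}\le2\epsilon/\sqrt r. \tag{12}$$

Let $\sigma_1\ge\dots\ge\sigma_r$ be the leading singular values of $W^*$, with $\sigma_0=\infty$ and $\sigma_{r+1}=0$. Put $D=C_2r$ for a large absolute constant $C_2$. Call an iteration *regular of index $j$* if
$$D^2\max(\sigma_{j+1},\epsilon)\le\delta\le\sigma_j/D^2 .$$
The next two lemmas are proved in Appendix D. Both assume that $\operatorname{rank}W\le r$ and $\|W-W^*\|\le\delta\le1$.

**Lemma B.4.** *Every $Z$ of rank at most $r$ and norm at most $2$ satisfies*
$$\|Z-W^*\|\le\mathrm{cert}(Z)\le18\sqrt r\,\|Z-W^*\|+24\epsilon .$$
*If $\delta>1200\epsilon$, step (d) produces a matrix within $\delta/2$ of $W^*$.*

**Lemma B.5.** *In a regular iteration of index $j$, the Newton candidate has norm at most $2$ and certificate at most $D\max(\delta^2/\sigma_j,\sigma_{j+1},\epsilon)$. If the debiased candidate is formed, then with conditional probability at least $1-1/(100r)$ it has norm at most $2$ and certificate at most $D\max(\eta\delta,\sigma_{j+1},\epsilon)$.*

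*Proof of Theorem 3.1.* By Lemma B.4, the bound $\|W-W^*\|\le\delta$ holds throughout. Each iteration at least halves $\delta$, so the algorithm stops with the claimed error. The message length follows from the rounding rule. It remains to count rounds.

In an irregular iteration, $\delta$ is within a factor $D^2$ of one of $\sigma_1,\dots,\sigma_r,\epsilon$. There are at most $(r+1)(4\log_2D+1)$ such iterations, and each costs at most $12$ rounds.

In a regular iteration, the Newton certificate is at most $\delta/D$, so step (d) is skipped. The cost is one round, or two with debiasing. The regular iterations of a given index are consecutive. By Lemma B.5, index $0$ occurs at most once.

Fix $j\ge1$, and suppose for now that folds never run out. Let $\omega_t=D\delta/\sigma_j\le1/D$ in the $t$-th regular iteration of index $j$. If another such iteration follows, the maxima in Lemma B.5 must be attained by their first entries. Hence $\omega_{t+1}\le\omega_t^2$.

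Weyl's inequality gives $\sigma_j/2\le s\le2\sigma_j$. Consider the first regular iteration of index $j$.

- If it debiases, then $\omega_2\le D\eta\omega_1\le\eta$, except with probability $1/(100r)$.
- If it does not, then $\delta/\sigma_j<2\eta$, so $\omega_2\le\omega_1^2\le2\eta$.

In either case, later iterations of this index have $\delta/s\le4\eta/D<\eta$ and do not debias. Also $\omega_2\le\min(2\eta,D^{-2})\le\sqrt\eta$. Therefore
$$1/K\le\epsilon\le\omega_t\le\eta^{2^{t-3}}\qquad(t\ge2).$$
Since $\log(1/\eta)\ge\frac12\min\{\log K,\log(2+1/H)\}$, this forces $t\le\Phi(K,H)+4$.

Summing over $j$ gives the round bound. There are $O(r\log2r)$ debiasing rounds, each using $Qrd$ samples per client, so the folds suffice when $C_1$ is large. The total failure probability is at most $0.04$. ∎

### B.4 Proof of Corollary 3.1

Theorem 3.1 gives the upper bounds, once the algorithm is stopped at its round limit. The lower bound is trivial if $H=0$ or $R^*>r\Phi$.

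Otherwise let $0<H\le1/\log K$ and $R=\max(R^*,1)\le r(1+\log_2\log K)$. For large $K$ we have $d^\beta\ge K^{R+1}$, so (6) holds. Also $\sqrt{d/n}\ge H$ and $R\le1/H$, so $\theta\ge H^5$. Theorem 2.1 forces
$$H^{5\alpha}/2\le1200\epsilon\le CK^{-1/2}.$$
Hence $\alpha\ge\log K/(20\log(1/H))$. Since $\alpha\ge2$, we get $2^\Phi\le21\alpha\le42r\,2^{R/r}$. This says $R\ge r\Phi-r\log_2(42r)$.

For $H>1/\log K$, use the bound at $H=1/\log K$ and the monotonicity of $R^*$ in $H$. ∎

## Appendix C. One-Round Induction Relation

*Proof of Lemma B.3.* The constants $C$ in this proof do not depend on $c_0$.

**Step 1: reduction to one client.** Let $Z_k$ be the data of client $k$. Each event $\{\Pi_j=\pi\}$ has the form $\bigcap_k\{Z_k\in A_{k,\pi}\}$. Its probability given $u$ is $\prod_kp_{k,\pi}(u)$, where $p_{k,\pi}(u)=\mathbb P(Z_k\in A_{k,\pi}\mid u)$. Each factor is smooth, and is either everywhere positive or identically zero. We discard transcripts of probability zero.

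The identity $\sum_\pi\prod_kp_{k,\pi}(u^{(k)})=1$ holds even with a separate parameter for each client. Differentiating in two of these parameters shows that the scores of different clients are orthogonal. Apply the entropy inequality of Lemma B.2 to the uniform law of $u_{>j}$ and sum over $\pi$. This gives
$$I_j\le\frac1m\sum_k\mathbb E\big\|\nabla_{u_{>j}}\log p_{k,\Pi_j}(u)\big\|^2. \tag{13}$$

Fix a client $k$ with cell $e$. Its term vanishes unless $e$ has level greater than $j$. In that case its distribution depends on four distinct hidden vectors, at least three of which have level at least $j$.

Fix one of the four with level greater than $j$, and call it $x_1$. Label the others $x_2,x_3,x_4$ so that $x_2,x_3$ have level at least $j$. We will show that
$$\mathbb E\|\nabla_{x_1}\log p_{k,\Pi_j}\|^2\le C\rho^2n\big(I_{j-1}+1+RB/m^2\big). \tag{14}$$
There are at most four choices of $x_1$, and $\rho^2n\le c_0^2m$. So (13) and (14) prove the lemma for small $c_0$.

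**Step 2: a formula for the score.** Write $Z_k=(Y+G)/\sqrt2$. Here $G$ consists of $n$ standard Gaussian samples, independent of $u$, of $Y$ and of the other clients' data. Given $u$, the samples of $Y$ are independent with covariance (5), with $2\rho_e$ in place of $\rho_e$. Define the four-linear form
$$\mathcal G(x_1,x_2,x_3,x_4)=\sum_{i=1}^n\langle G_i,E_e\rangle\langle G_i,E_{\mathrm{pa}(e)}\rangle .$$

For a fixed set $A$, let $\psi(y)=\mathbb P\big((y+G)/\sqrt2\in A\big)$. Its Hessian in the $i$-th sample is $\mathbb E[\mathbf 1_A((y+G)/\sqrt2)\,(G_i\otimes G_i-I)]$. A change $d\Gamma$ in the covariance of the samples of $Y$ changes $\mathbb E\psi(Y)$ by $\frac12\sum_i\langle d\Gamma,\mathbb E\nabla_i^2\psi(Y)\rangle$. Varying $x_1$ changes only off-diagonal blocks of that covariance. Therefore
$$\nabla_{x_1}\log p_{k,\Pi_j}=-2\rho_e(I-x_1x_1^\top)\,\mathbb E[\mathcal G(\cdot,x_2,x_3,x_4)\mid u,\Pi_j].$$

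The form $\mathcal G$ uses two disjoint $m\times m$ blocks of each $G_i$. Let $G^\circ\in\mathbb R^{n\times m^2}$ collect the block that does not multiply $x_4$, and let $G^-$ be the rest of $G$. Contracting the other block with $x_4$ gives a standard Gaussian matrix $g\in\mathbb R^{n\times m}$. Define the three-linear form
$$\mathsf T=\mathbb E[\mathcal G(\cdot,\cdot,\cdot,x_4)\mid u,Y,G^-,\Pi_j],\qquad F=\|\mathsf T(\cdot,x_2,x_3)\|^2 .$$
By Jensen's inequality, the left side of (14) is at most $4\rho^2\,\mathbb EF$.

Under this conditioning, $G^\circ$ is a standard Gaussian restricted to $\{Z_k\in A_{k,\Pi_j}\}$. The set $A_{k,\Pi_j}$ is determined by $\Pi_{j-1}$ and $Z_k$, because the messages of round $j$ are simultaneous. Write $x=(x_1,x_2,x_3)$, and let $u'$ be all the other hidden vectors. It follows that $\mathsf T$ is a function of
$$\mathcal C=(u',Y,G,\Pi_{j-1}).$$

**Step 3: the size of $\mathsf T$.** Let $h$ be the Gaussian measure of the restriction on $G^\circ$, and let $v$ be the restricted mean. Applying (9) to $\langle v,\cdot\rangle$ gives $\|v\|^2\le2\log(1/h)$. Up to reshaping, $\mathsf T=v^\top g$.

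Now condition on $u,Y,G^-$ and the data of the other clients. Then $\Pi_j$ takes at most $2^{RB}$ values, and $h$ is the conditional probability of its observed value. Consequently,
$$\|\mathsf T\|^2\le2\|g\|_{\rm op}^2\log(1/h),\qquad\mathbb E\log(1/h)\le RB. \tag{15}$$

Integrating the tail in Lemma B.1 gives $(\mathbb E\|\mathcal G\|_{\rm op}^m)^{1/m}\le C\sqrt{nm}$. By Jensen's inequality, $\mathsf T$ satisfies the same bound. Define also
$$\Lambda=\sup_{A,A'}\Big|\sum_i\langle Y_i,A\rangle\langle Y_i,A'\rangle-n\langle A,A'\rangle\Big|,$$
where $A,A'$ are unit rank-one matrices, each supported on one of the two blocks. Since $\rho n\le\sqrt{nm}$, Lemma B.1 and Markov's inequality show that the event
$$\mathcal E=\big\{\|\mathsf T\|_{\rm op}\le C\sqrt{nm},\ \ \Lambda\le C\sqrt{nm},\ \ \|g\|_{\rm op}^2\le Cn\big\}$$
has probability at least $1-3\exp(-m)$. This event is determined by $\mathcal C$. Since $F\le\|\mathsf T\|_{\rm op}^2$, the Cauchy–Schwarz inequality gives
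$$\mathbb E[F\mathbf 1_{\mathcal E^c}]\le Cnm\exp(-m/2)\le Cn. \tag{16}$$

**Step 4: what the client's own data reveal.** Let $\mu$ be the law of $x$ given $(u',Y,G)$. Put $\varrho=-2\rho_e$, $\xi_i=\langle Y_i,E_e\rangle$ and $\zeta_i=\langle Y_i,E_{\mathrm{pa}(e)}\rangle$. Up to a constant, the log density of $\mu$ is
$$\phi(x)=\frac{2\varrho\langle\xi,\zeta\rangle-\varrho^2(\|\xi\|^2-n)-\varrho^2(\|\zeta\|^2-n)}{2(1-\varrho^2)} .$$
Each of $\langle\xi,\zeta\rangle$, $\|\xi\|^2-n$ and $\|\zeta\|^2-n$ is a four-linear form of operator norm at most $\Lambda$, evaluated at unit vectors. Its second derivative along a unit-speed geodesic is at most $16\Lambda$ in absolute value. On $\mathcal E$, the second derivative of $\phi$ is therefore at most $C\rho\sqrt{nm}\le m/4$, for small $c_0$. So Lemma B.2 applies to $\mu$.

Changing the signs of any two of $x_1,x_2,x_3$ preserves $\mu$. Hence $x_2$, $x_3$ and $x_2x_3^\top$ have mean zero. For any matrix $M$, two applications of the variance inequality give
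$$\mathbb E_\mu(x_2^\top Mx_3)^2\le\frac2m\,\mathbb E_\mu\big(\|Mx_3\|^2+\|M^\top x_2\|^2\big)\le\frac8{m^2}\|M\|^2 .$$
Summing over the slices of $\mathsf T$, which is held fixed, we obtain $\mathbb E_\mu F\le8\|\mathsf T\|^2/m^2$.

Let $\nu$ be the law of $x$ given $\mathcal C$. The function $\sqrt F$ is $\sqrt2\|\mathsf T\|_{\rm op}$-Lipschitz in $x$. On $\mathcal E$, (8) and (9) yield
$$\mathbb E_\nu F\le\frac{16\|\mathsf T\|^2}{m^2}+\frac{32\|\mathsf T\|_{\rm op}^2}{m}\big(\mathrm{KL}(\nu\|\mu)+1\big). \tag{17}$$

**Step 5: what the earlier rounds add.** All vectors in $x$ have level at least $j$. By the chain rule,
$$\mathbb E\,\mathrm{KL}(\nu\|\mu)=I(x;\Pi_{j-1}\mid u',Y,G)\le I(u_{\ge j};\Pi_{j-1}\mid u_{<j},Y,G).$$
For a transcript $\pi$ of $j-1$ rounds, put $f_\pi(u)=\prod_{l\ne k}p_{l,\pi}(u)$. Let $\bar f_\pi(u_{<j})$ be its average over the prior of $u_{\ge j}$.

Given $(u,Y,G)$, the transcript has probability mass function $\mathbf 1\{Z_k\in A_{k,\pi}\}f_\pi(u)$. Replacing $f_\pi$ by $\bar f_\pi$ gives another probability mass function, which does not depend on $u_{\ge j}$. The last mutual information is thus at most $\mathbb E\log(f_{\Pi_{j-1}}/\bar f_{\Pi_{j-1}})$.

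Apply (9) to $\log f_\pi$, comparing the posterior of $u_{\ge j}$ given $(u_{<j},\Pi_{j-1})$ with its prior. This bounds the last expectation by $I_{j-1}$. Hence
$$\mathbb E\,\mathrm{KL}(\nu\|\mu)\le I_{j-1}. \tag{18}$$
Together, (15)–(18) give $\mathbb EF\le Cn(I_{j-1}+1+RB/m^2)$, which proves (14). ∎

## Appendix D. Upper Bounds for the Steps of D-FedGN

### D.1 Deferred Proof of Lemma B.4

Let $\Delta=Z-W^*$, which has rank at most $2r$. By (11) and (12),
$$\tfrac14\|\Delta\|^2\le\langle\Delta,\mathcal H\Delta\rangle\le\sqrt{2r}\,\|\Delta\|\big(\|\tilde G\|_{\rm op}+2\epsilon/\sqrt r\big),\qquad\|\tilde G\|_{\rm op}\le3\|\Delta\|+2\epsilon/\sqrt r .$$
These inequalities give both certificate bounds.

The ball in step (d) contains $W^*$, and its points have norm at most $4\sqrt r$. Put $\Delta_t=Z_t-W^*$, so that $\|\Delta_t\|_{\rm nuc}\le2\sqrt{2r}\,\delta$. The projection satisfies $\|\Delta_{t+1}\|^2\le\langle\Delta_{t+1},\Delta_t-\tilde G_t/2\rangle$. Using $\|I-\Sigma/2\|_{\rm op}\le3/4$ and (10)–(12), we get
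$$\begin{aligned}\|\Delta_{t+1}\|^2&\le\tfrac34\|\Delta_{t+1}\|\|\Delta_t\|+\tfrac\epsilon2(\|\Delta_{t+1}\|+2\delta)(\|\Delta_t\|+2\delta)+3\epsilon\delta\\&\le\tfrac25\big(\|\Delta_{t+1}\|^2+\|\Delta_t\|^2\big)+7\epsilon\delta .\end{aligned}$$
Thus $\|\Delta_{t+1}\|^2\le\frac23\|\Delta_t\|^2+12\epsilon\delta$, and
$$\|\Delta_9\|^2\le(2/3)^9\delta^2+36\epsilon\delta\le\delta^2/16 .$$
Truncation to rank $r$ at most doubles the distance to $W^*$. ∎

### D.2 Deferred Proof of Lemma B.5

The constants below do not depend on $C_2$. By Weyl's inequality, the algorithm's $j$ equals the index of the iteration. Put $M=[W^*]_j$ and
$$\gamma=\|W^*-M\|+\epsilon\le\sqrt r\,\sigma_{j+1}+\epsilon\le\delta .$$
If $j=0$, the only candidate is $0$. Its error is at most $\gamma$, so Lemma B.4 suffices. Assume now that $j\ge1$. Then $s\ge\sigma_j/2\ge D^2\delta/2$.

**The equation for the exact correction.** Let $\Delta=M-\bar W$. Then $\|\Delta\|\le2\|W-M\|\le4\delta$. The matrix $J=U^\top MV=S+U^\top\Delta V$ is invertible, with $\|J^{-1}S\|_{\rm op}\le2$. Since $M$ has rank $j$, we have $M=MVJ^{-1}U^\top M$. Define
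$$z^*=UU^\top\Delta+(I-UU^\top)\Delta VJ^{-1}SV^\top\in T(\bar W).$$
Substitution gives $\mathrm{Ret}(z^*)=M$ and $\|z^*\|\le8\delta$. For every $z$ with $\|z\|\le s/2$, it follows that
$$\|\mathrm{Ret}(z)-W^*\|\le2\|z-z^*\|+\gamma. \tag{19}$$

By (11) and the rounding rule, $\|\mathcal A-P\Sigma P\|_{\rm op}\le2\epsilon$, so $\|\mathcal A^{-1}\|_{\rm op}\le4$. Together with (12), they also give $\|\mathcal Az_0-P\Sigma(W^*-\bar W)\|\le C\epsilon$. Substituting $W^*-\bar W=z^*+z^*\star z^*+(W^*-M)$ yields
$$\big\|z_0-z^*-\mathcal A^{-1}P\Sigma(z^*\star z^*)\big\|\le C\gamma,\qquad\|z_0\|\le C\delta. \tag{20}$$
By (19), the Newton candidate has error at most $C(\delta^2/\sigma_j+\gamma)$.

**The series of one client.** Put $\mathcal T_k=\mathcal A^{-1}P\Sigma_k$, which has operator norm at most $8$. Starting from $z_0^k=z_0$, define
$$z_q^k=-\sum_{i=0}^{q-1}\mathcal T_k\big(z_i^k\star z_{q-1-i}^k\big).$$
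Expanding this recursion gives a Catalan number of terms, which is at most $4^q$. For large $C_2$, therefore,
$$\|z_q^k\|\le(32\|z_0\|/s)^q\|z_0\|\le2^{-q}\|z_0\|.$$
The sum $z^k=\sum_qz_q^k$ converges absolutely and satisfies $z_0=z^k+\mathcal T_k(z^k\star z^k)$.

Assumptions 1 and 3 give $\|\Sigma_k-\Sigma\|_{\rm op}\le3\eta$. Subtracting the last equation from (20) shows that
$$\|z^k-z^*\|\le(C\delta/s)\|z^k-z^*\|+C(\gamma+\eta\delta).$$
Since $C\delta/s\le1/2$, we conclude that $\|z^k-z^*\|\le C(\gamma+\eta\delta)$.

**Estimating the series.** Condition on the main samples and all folds used earlier. The matrix $\hat z_{a,b}$ depends only on folds $a+1,\dots,b$. Hence the three random factors in each summand of (7) are independent. By induction, $\mathbb E\hat z_{a,b}=z^k_{b-a}$.

For a fixed matrix $A$, Gaussian fourth moments give
$$\mathbb E\|P\hat\Sigma_iA\|^2\le C\Big(1+\frac{\dim T(\bar W)}{rd}\Big)\|A\|^2\le C\|A\|^2 .$$
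The same Catalan count, now in $L^2$, gives $(\mathbb E\|\hat z_{0,q}\|^2)^{1/2}\le2^{-q}\|z_0\|$. Thus
$$\mathbb E\|\hat z^k\|^2\le C\delta^2,\qquad\|\mathbb E\hat z^k-z^k\|\le C\delta/K .$$

The clients are conditionally independent, so their average has variance at most $C\delta^2/K\le C\eta^2\delta^2$. Clipping occurs with probability at most $CK/N^6\le1/(200r)$, and rounding adds error at most $\epsilon$. By Chebyshev's inequality, with probability at least $1-1/(100r)$,
$$\|\hat z-z^*\|\le C(\gamma+\sqrt r\,\eta\delta).$$
On this event $\|\hat z\|\le s/2$, so (19) bounds the error of the debiased candidate by $C(\gamma+\sqrt r\,\eta\delta)$.

**Norms and certificates.** The Newton error is at most $1$ for large $C_2$. For the debiased candidate, apply the $L^2$ bound with its actual ratio $C\delta/s\le C/D^2$ to the terms with $q\ge1$. This gives $(\mathbb E\|\hat z^k-z_0\|^2)^{1/2}\le C\delta/D^2$. By Markov's inequality, we may therefore also require $\|\hat z-z_0\|\le C\sqrt r\,\delta/D^2+\epsilon$, enlarging the constants to keep the same total failure probability. By (19) and (20), its error is then at most $1$ as well.

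Both candidates thus have norm at most $2$. Lemma B.4 converts their error bounds into the stated certificates, with $D=C_2r$. ∎
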